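\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Nn}{\langle N_n\rangle}
\newcommand{\eps}{\varepsilon}

\title{Real roots of Gaussian polynomials with variances $e^{-k^\alpha}$:\\
a short proof of condensation, and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mean number $\Nn$ of real roots of a polynomial of large degree $n$ whose coefficients are independent centred real Gaussian variables of variance $e^{-k^\alpha}$, with $\alpha\ge0$ fixed. Schehr and Majumdar found three phases in this model by a formal saddle point calculation. We give a short rigorous treatment of all three. It rests on an elementary inequality for integer-valued random variables, which removes the need to study the density of roots at the edges and in the tails. For $1<\alpha<2$ we prove their formula $\Nn\sim\frac2\pi\sqrt{\frac{\alpha-1}{\alpha}}\,n^{\alpha/2}$. For $\alpha>2$ we prove condensation in the sharper form $\Nn=n-O(1)$, together with the localization of the roots. Their formula $\Nn\sim\frac2\pi\log n$ holds at $\alpha=0$ but is false for $0<\alpha<1$, where we prove that $\Nn=\frac{1-\alpha}{\pi}\log n+O(1)$.
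\end{abstract}

\section{Introduction}

The problem of counting the real roots of a random polynomial goes back to Bloch and P\'olya \cite{BP}. For independent coefficients $a_0,\dots,a_n$, the mean $\Nn$ of the number $N_n$ of real roots depends strongly on how the variances decay. Kac \cite{Kac} proved that $\Nn\sim\frac2\pi\log n$ for centred Gaussian coefficients of equal variance. For the Weyl polynomials, with variances $1/k!$, one has $\Nn\sim\frac2\pi\sqrt n$ \cite{EK,TV}. At the other extreme, Littlewood and Offord \cite{LO} gave an example, with random signs and very rapidly decaying coefficients, in which every root is real.

To connect these behaviours, Schehr and Majumdar \cite{SM} introduced the family
\begin{equation}\label{model}
P_n(x)=\sum_{k=0}^n a_kx^k,\qquad \langle a_k^2\rangle=e^{-k^\alpha},\qquad \alpha\ge0,
\end{equation}
where the $a_k$ are independent centred real Gaussian variables. (We take $0^0=1$, so that $\alpha=0$ is Kac's case.) They found that $\Nn$ is of order $\log n$ for $\alpha<1$ and of order $n^{\alpha/2}$ for $1<\alpha<2$, and that for $\alpha>2$ the roots \emph{condense} on the real axis: $\Nn\sim n$. Their derivation expands the density of roots around a saddle point, and uses a second expansion for very large $x$. Both are integrated up to the crossover between them, without error bounds. The three formulas are quoted by Michelen and O'Rourke \cite{MO}, who prove algebraic growth for a different sequence of variances, but we know of no earlier rigorous treatment of the three phases of \eqref{model}.

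The aim of this paper is to give a short and complete proof of the following result. For $\alpha>1$ and $|x|>1$ we use the variable $Y=(\frac2\alpha\log|x|)^{1/(\alpha-1)}$ of \cite{SM}.

\begin{theorem}
Fix $\alpha\ge0$ in \eqref{model} and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\alpha=0$ or $\alpha=1$, then $\Nn=\frac2\pi\log n+O(1)$. If $0<\alpha<1$, then
\[
\Nn=\frac{1-\alpha}{\pi}\log n+O(1).
\]
\item[(ii)] If $1<\alpha<2$, then
\[
\Nn\sim\frac2\pi\sqrt{\frac{\alpha-1}{\alpha}}\;n^{\alpha/2}.
\]
\item[(iii)] If $\alpha>2$, then $\Nn=n-O(1)$. Moreover, for fixed $0<\eta\le\frac12$, the mean number of real roots in the window $|Y-k-\frac12|\le\eta$ tends to $1$ as the integer $k\to\infty$, uniformly in $n>k$. On average, only $O(1)$ roots lie outside the windows with $0\le k<n$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) confirm the results of \cite{SM}, including the localization of the roots around $\pm\exp[\frac\alpha2(k+\frac12)^{\alpha-1}]$. Part (i) corrects them. \emph{The law $\Nn\sim\frac2\pi\log n$ stated in \cite{SM} is false for $0<\alpha<1$}: the growth is logarithmic, but the constant is different.

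The only result on random polynomials that we use is Kac's formula. It expresses the density of real roots through the variance of a random index $K\in\{0,\dots,n\}$. The simplification is that, because $K$ is an integer, \emph{there is on average at most one real root while the mean of $K$ goes from one integer to the next}. A crude bound on this mean at a single point therefore disposes of a whole half-line. In particular, the expansion at large $x$ and the crossover never have to be examined, and the rest of part (ii) is the convergence of a Riemann sum.

The ingredients have earlier sources. The variance form of the density appears in \cite{SM}, as do the Gaussian and two-term approximations that we justify in sections 4 and 5. The laws of $K$ form what is called a Khinchin family, a device used in function theory by Rosenbloom \cite{Ro}. The mean of $K$ is the moment map, which Mathis \cite{Ma} uses as a variable of integration for counting real zeros. The inequality for integer-valued variables is known in statistical mechanics as Yamada's condition \cite{Ya}. The splitting argument at the end of section 3 is a variant of one by Jindal, Pandey, Shukla and Zisopoulos \cite[section 3.2]{JPSZ}. What we add is the combination of the moment map with Yamada's inequality, the proof that results, and the corrected law in (i).

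Section 2 sets up the framework and proves the bound on half-lines. Sections 3, 4 and 5 prove (i), (ii) and (iii), and section 6 treats the critical value $\alpha=2$. Section 7 explains the disagreement with \cite{SM}, and section 8 concludes.

\section{General framework}

This section applies to any positive variances $\langle a_k^2\rangle$ and any $n\ge1$. Write $x=\pm e^{s/2}$, and let $\nu(I)$ be the mean number of real roots, of either sign, with $s\in I$. Since $P_n(0)\neq0$ almost surely, $\Nn=\nu(\mathbb R)$. For each $s$, define a random index $K\in\{0,\dots,n\}$ by
\[
\Pr(K=k)=\frac{w_k}{Z(s)},\qquad w_k=\langle a_k^2\rangle e^{sk},\qquad Z(s)=\sum_{k=0}^nw_k .
\]
We write $\E$ for averages over $K$, and $m=m(s)$ and $\sigma=\sigma(s)$ for its mean and standard deviation. Differentiating these finite sums gives
\begin{equation}\label{deriv}
\frac{d}{ds}\E f(K)=\Cov(f(K),K),\qquad (\log Z)''=m'=\sigma^2>0 .
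\end{equation}

Kac's formula, in the form given by Edelman and Kostlan \cite[Theorem 3.1]{EK}, states that the mean density of real roots of a polynomial with independent nondegenerate centred Gaussian coefficients is
\[
\rho_n(x)=\frac1\pi\sqrt{\partial_x\partial_y\log\langle P_n(x)P_n(y)\rangle\big|_{y=x}}\;.
\]
For $xy>0$ we have $\langle P_n(x)P_n(y)\rangle=Z(\log xy)$, so $\rho_n(x)=\sigma/(\pi|x|)$. Adding the two signs of $x$, we get
\begin{equation}\label{kac}
\nu(I)=\frac1\pi\int_I\sigma\,ds .
\end{equation}

\medskip\noindent
\textbf{The mean index as a variable.} By \eqref{deriv}, $m$ is a strictly increasing function of $s$ with values in $(0,n)$, and $\sigma\,ds=dm/\sigma$. In the variable $m$, a \emph{lower} bound on $\sigma$ thus gives an \emph{upper} bound on the number of roots.

\begin{lemma}
For every real $s$,
\[
\nu\big((-\infty,s]\big)\le m(s)+1,\qquad \nu\big([s,\infty)\big)\le n-m(s)+1 .
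\]
\end{lemma}

\begin{proof}
For every integer $k$ we have $(K-k)(K-k-1)\ge0$. Taking the mean gives $\sigma^2\ge(m-k)(k+1-m)$. The set where $k\le m\le k+1$ therefore has $\nu$-measure at most
\begin{equation}\label{arcsine}
\frac1\pi\int_k^{k+1}\frac{dm}{\sqrt{(m-k)(k+1-m)}}=1 .
\end{equation}
The two half-lines are covered by $\lceil m(s)\rceil$ and $\lceil n-m(s)\rceil$ such sets, respectively.
\end{proof}

From now on $n$ is large, and implied constants depend only on the fixed parameters.

\section{The case $0\le\alpha\le1$}

Replacing $s$ by $s-1$ reduces $\alpha=1$ to $\alpha=0$, so assume $0\le\alpha<1$. Put
\[
\delta=n^{\alpha-1},\qquad \eps=\tfrac12(1-2^{\alpha-1})\in(0,\tfrac14],\qquad s_\pm=(1\pm\eps)\delta .
\]
The law of $n-K$ has weights $q_j=w_{n-j}/w_n=\exp[n^\alpha-(n-j)^\alpha-sj]$. Since $\delta k\le k^\alpha\le n^\alpha$ for $0\le k\le n$, they lie between two geometric sequences:
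\begin{equation}\label{sandwich}
e^{-sj}\le q_j\le e^{-(s-\delta)j}.
\end{equation}
Let $M_r=\sum_{j=0}^nj^rq_j$. For $s\ge s_-$ we have $ns\ge\frac34$, and so
\begin{equation}\label{M0}
M_0\ge\int_0^ne^{-sy}\,dy\ge\frac1{2s}.
\end{equation}

\medskip\noindent
\textbf{The range $s\ge s_+$.} For $0<t\le1$ and $r=0,1,2$,
\[
\sum_{j=0}^nj^re^{-tj}=\frac{r!}{t^{r+1}}\Big[1+O\Big(t+\frac1{nt}\Big)\Big].
\]
Indeed, differentiating the geometric series shows that the infinite sum is $r!\,t^{-r-1}+O(1)$, and its tail is at most $n^{-1}\sum_{j\ge0}j^{r+1}e^{-tj}$. For $s_+\le s\le1$, apply this with $t=s$ and with $t=s-\delta\ge\eps s/2$. Since $1/n\le\delta$, \eqref{sandwich} gives $M_r=r!\,s^{-r-1}[1+O(s+\delta/s)]$. Using \eqref{M0} to divide, we obtain
\[
\sigma^2=\frac{M_2}{M_0}-\frac{M_1^2}{M_0^2}=\frac{1+O(s+\delta/s)}{s^2},
\qquad\text{hence}\qquad \sigma=\frac1s+O\Big(1+\frac\delta{s^2}\Big).
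\]
The error term has a bounded integral over $[s_+,1]$. At $s=1$ we have $n-m=M_1/M_0=O(1)$, so $\nu([1,\infty))=O(1)$ by the Lemma. Therefore
\begin{equation}\label{right}
\nu\big([s_+,\infty)\big)=\frac1\pi\log\frac1\delta+O(1)=\frac{1-\alpha}\pi\log n+O(1).
\end{equation}

If $\alpha=0$, the symmetry $k\mapsto n-k$ shows that $\sigma$ is an even function of $s$. The interval $[-s_+,s_+]$ contributes $O(1)$, because its length is $O(1/n)$ and $\sigma\le n$. Doubling \eqref{right} gives Kac's law. It remains to show that $\nu((-\infty,s_+])=O(1)$ when $0<\alpha<1$.

\medskip\noindent
\textbf{The range $s\le s_-$.} At $s=s_-$ we have $w_0=1$ and $w_k\le e^{-\eps k^\alpha}$. Hence $m(s_-)\le\sum_{k\ge0}ke^{-\eps k^\alpha}<\infty$, and the Lemma gives $\nu((-\infty,s_-])=O(1)$.

\medskip\noindent
\textbf{The range $s_-\le s\le s_+$.} Here $K$ jumps from near $0$ to near $n$. For $0\le k,j\le n/2$,
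\[
\delta k\le(1-2\eps)k^\alpha,\qquad n^\alpha-(n-j)^\alpha\le(2-2^{1-\alpha})\,\delta j\le(1-2\eps)\,\delta j ,
\]
where we have bounded a convex function of $j$ by its chord on $[0,n/2]$. For these indices it follows that $w_k\le e^{-\eps k^\alpha}$ and $q_j\le e^{-\eps\delta j}$. Let $B$ be the indicator of $K>n/2$. By $w_0=1$ and \eqref{M0},
\[
\E(K-nB)^2\le\sum_{k\ge0}k^2e^{-\eps k^\alpha}+2s\sum_{j\ge0}j^2e^{-\eps\delta j}=O(\delta^{-2}).
\]
On the other hand, $p=\E B$ satisfies $p'=\Cov(B,K)>0$ by \eqref{deriv}, and completing the square gives
\[
\Var(K-nB)=\sigma^2-2np'+n^2p(1-p)\ge\sigma^2-\frac{(p')^2}{p(1-p)} .
\]
Thus $\sigma\le p'/\sqrt{p(1-p)}+O(1/\delta)$. The first term has integral at most $\pi$, as in \eqref{arcsine}, and the range has length $2\eps\delta$. So $\nu([s_-,s_+])=O(1)$, which proves (i).

\section{The case $1<\alpha<2$}

We have $s=\alpha Y^{\alpha-1}$. Put $\tau=[\alpha(\alpha-1)Y^{\alpha-2}]^{-1/2}$, so that $ds=dY/\tau^2$. We claim that
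\begin{equation}\label{bulk}
m=Y+o(\sqrt n),\qquad \sigma\sim\tau,\qquad\text{uniformly for }\sqrt n\le Y\le n-\sqrt n .
\end{equation}

It suffices to prove this along an arbitrary sequence $Y=Y_n$ in that range. Then $\tau\to\infty$ and $\tau=O(n^{1-\alpha/2})=o(\sqrt n)$. So the points $y_k=(k-Y)/\tau$, $0\le k\le n$, form a grid whose mesh tends to $0$ and whose ends tend to $\pm\infty$. The weight $w_k$ is proportional to $e^{-\psi(y_k)}$, where
\[
\psi(y)=(Y+\tau y)^\alpha-Y^\alpha-s\tau y,\qquad \psi(0)=\psi'(0)=0,\qquad \psi''(y)=(1+\tau y/Y)^{\alpha-2}.
\]
Since $\tau/Y\to0$, we have $\psi(y)\to y^2/2$ locally uniformly. In particular $\psi(\pm1)\ge\frac13$ for large $n$, and convexity then gives $\psi(y)\ge(|y|-1)/3$ on the whole grid. By dominated convergence,
\[
\frac1\tau\sum_{k=0}^ny_k^r\,e^{-\psi(y_k)}\longrightarrow\int_{-\infty}^\infty y^re^{-y^2/2}\,dy,\qquad r=0,1,2 .
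\]
The mean and variance of $(K-Y)/\tau$ therefore tend to $0$ and $1$, which proves \eqref{bulk}.

Now apply the Lemma at $Y=\sqrt n$ and at $Y=n-\sqrt n$. It shows that all real $s$ outside the range in \eqref{bulk} contribute $O(\sqrt n)$ roots. By \eqref{kac},
\[
\Nn=\frac{1+o(1)}\pi\int_{\sqrt n}^{n-\sqrt n}\sqrt{\alpha(\alpha-1)}\;Y^{\alpha/2-1}\,dY+O(\sqrt n)
\sim\frac2\pi\sqrt{\frac{\alpha-1}\alpha}\;n^{\alpha/2}.
\]
This proves (ii).

\section{The case $\alpha>2$}

We have $w_{k+1}/w_k=e^{s-d_k}$, where $d_k=(k+1)^\alpha-k^\alpha$ is increasing. Take $k<n$ large and put
\[
g=\min(d_k-d_{k-1},\,d_{k+1}-d_k)\sim\alpha(\alpha-1)k^{\alpha-2}.
\]
Let $s=d_k+t$ with $|t|\le2g/3$. Each step away from the pair $\{k,k+1\}$ then multiplies the weight by at most $e^{-g/3}$. So both $\E(K-k)$ and $\E(K-k)^2$ equal $e^t/(1+e^t)+O(e^{-g/3})$, and
\begin{equation}\label{peak}
\sigma=\frac1{2\cosh(t/2)}+O(e^{-g/6}),\qquad |t|\le 2g/3 .
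\end{equation}
The implied constant is absolute for $g\ge1$, and the main term has integral $\pi$ over $\mathbb R$.

For $Y=k+b$ with $0\le b\le1$,
\[
t=\alpha\int_0^1\big[(k+b)^{\alpha-1}-(k+v)^{\alpha-1}\big]\,dv=\big(b-\tfrac12+o(1)\big)\,g
\]
as $k\to\infty$, uniformly in $b$. For $k\ge k_0(\alpha,\eta)$, the window $|Y-k-\frac12|\le\eta$ therefore contains the interval $|t|\le\eta g/2$ and is contained in $|t|\le2g/3$. By \eqref{kac} and \eqref{peak}, its mean number of real roots is
\[
1+O\big(e^{-\eta g/4}+ge^{-g/6}\big),
\]
uniformly in $n>k$. These errors are summable in $k$. The windows have disjoint interiors, so together they hold $n-O(1)$ real roots on average. Since $P_n$ has only $n$ roots, (iii) follows.

\section{The special case $\alpha=2$}

The same arguments give the interpolation between the last two phases found in \cite{SM}. Let $\langle a_k^2\rangle=e^{-\mu k^2}$ with $\mu>0$ fixed, and put $s=2\mu Y$. Then $w_k$ is proportional to $e^{-\mu(k-Y)^2}$. Let $\sigma_\mu(Y)$ be the standard deviation of the law with these weights on all of $\mathbb Z$. It is a positive continuous function of period $1$.

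For $\sqrt n\le Y\le n-\sqrt n$ and $r=0,1,2$, extending the sum $\sum_{k=0}^n(k-Y)^re^{-\mu(k-Y)^2}$ to $\mathbb Z$ changes it by $o(1)$, uniformly in $Y$. These sums are bounded, and the one with $r=0$ is at least $e^{-\mu/4}$. So $m=Y+O(1)$ and $\sigma=\sigma_\mu(Y)+o(1)$. By the Lemma, the other values of $s$ contribute $O(\sqrt n)$ roots. Hence
\[
\lim_{n\to\infty}\frac{\Nn}{n}=\Phi(\mu):=\frac{2\mu}\pi\int_0^1\sigma_\mu(Y)\,dY .
\]

As $\mu\to0$, the Riemann sums of section 4, with $\tau=(2\mu)^{-1/2}$ and $\psi(y)=y^2/2$, give $\sigma_\mu\sim\tau$ uniformly. Thus $\Phi(\mu)\sim\sqrt{2\mu}/\pi$. As $\mu\to\infty$, the proof of \eqref{peak} applies on $\mathbb Z$ with $k=0$, $g=2\mu$ and $t=\mu(2Y-1)$, and gives $\Phi(\mu)\to1$.

\section{A qualitative explanation of the correction for $0<\alpha<1$}

This section is not needed for the proof. In \cite{SM}, the exponent $k^\alpha$ is replaced by its tangent at $k=n$. This turns $P_n$ into a rescaled Kac polynomial, whose real roots accumulate on both sides of $s=\alpha\delta$. The tangent is accurate near $k=n$, but at $k=0$ it replaces the weight $w_0=1$ by $e^{-(1-\alpha)n^\alpha}$. At $s=\alpha\delta$ the true weights satisfy $w_k\le e^{-(1-\alpha)k^\alpha}$, so it is the small indices that dominate there. The index $n$ only overtakes the index $0$ at $s=\delta$.

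Kac's $\frac2\pi\log n$ is the sum of two equal terms $\frac1\pi\int_{1/n}^1ds/s$, one from each side of the accumulation point. For $0<\alpha<1$, one of them disappears and the other is cut off at the scale $n^{\alpha-1}$ instead of $1/n$. This leaves $\frac{1-\alpha}\pi\log n$.

\section{Conclusion}

We have obtained the leading behaviour of $\Nn$ in the Gaussian model \eqref{model} for every fixed $\alpha\ge0$. The three phases correspond to three approximate laws for one random index: geometric for $\alpha\le1$, Gaussian for $1<\alpha<2$, and two-valued for $\alpha>2$. The Lemma allows each approximation to be used only where it is easy to justify. Since it holds for arbitrary positive variances, it may also shorten the analysis of other Gaussian ensembles. A natural next question is how the constant $\frac{1-\alpha}\pi$, which vanishes as $\alpha\to1^-$, crosses over to the value $\frac2\pi$ at $\alpha=1$ when $\alpha$ is allowed to depend on $n$.

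\end{document}
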